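# Universal Consistency of Euler's Elastica Models via Radial Basis Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Laplacian (LR), total variation (TV), and Euler's elastica (EE) models of Lin et al. (2015) penalize the gradient of a function and, in the last case, the curvature of its level sets. In high dimensions, none of these penalties prevents the data from being fitted by narrow spikes. For computation, Lin et al. expand the function in $n$ Gaussians centered at the $n$ training points, a space that interpolates arbitrary labels. This paper asks whether the penalty and the expansion can learn together, although neither controls overfitting alone. We prove that all three restricted models are universally consistent in every dimension $d\ge2$, with no kernel norm, no bound on the coefficients, and no separation of the centers. For regularization parameters $\lambda_n\to0$, the necessary and sufficient condition is $n^{1/d}\lambda_n\to\infty$ for TV and $n^{2/d}\lambda_n\to\infty$ for LR. The EE model is universally consistent under the TV condition, and it is consistent for all distributions with a bounded input density if and only if $n^{3/d}\lambda_n\to\infty$.

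**Keywords:** supervised learning, Euler's elastica, total variation, radial basis functions, covering numbers, universal consistency

> "With four parameters I can fit an elephant"
> — attributed to John von Neumann (1903–1957)

## 1. Introduction

A learning method is consistent if its risk approaches the best possible risk as the sample grows. For a regularized method, this property usually comes from the penalty, whose sublevel sets are too small to fit noise. Support vector machines are the standard example (Steinwart, 2005).

Lin et al. (2015) proposed to regularize with energies from image processing: total variation and Euler's elastica, with the Laplacian energy as a baseline. These penalties do not control point values in high dimensions. The resulting degeneracy is well known for LR (Nadler et al., 2009) and for TV (see Hu et al., 2022). It also affects the consistency theorem of Lin et al. (2015, Theorem 12), which requires a bound on the covering numbers of a TV ball in the supremum norm. Those numbers are infinite at small radii, so no sequence of parameters meets the hypothesis.

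Earlier work offers three main remedies. The first adds a reproducing kernel Hilbert space (RKHS) norm (Belkin et al., 2006; Rosasco et al., 2013). The second discretizes the energy on a graph. García Trillos and Murray (2017) proved consistency of graph TV when $\lambda_n$ exceeds $n^{-1/d}$ by more than a logarithmic factor, assuming a density bounded above and below and a Bayes classifier of bounded variation. Hu et al. (2022) restricted TV to functions constant on Voronoi cells, and obtained nearly minimax rates under density assumptions. The third remedy uses a small hypothesis space, such as a radial basis function (RBF) network with $o(n)$ units and constrained weights (Krzyżak et al., 1996).

The hypothesis space in which Lin et al. compute is of none of these kinds. It is the whole span of $n$ Gaussians centered at the data, introduced only as a numerical device. We ask: **does this device make the geometric models consistent?** The answer is yes. For a fixed bandwidth and $\lambda_n\to0$, our contributions are as follows.

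1. **Universal consistency, with exact conditions.** TV is universally consistent if and only if $n^{1/d}\lambda_n\to\infty$, and LR if and only if $n^{2/d}\lambda_n\to\infty$. EE is universally consistent under the TV condition (Theorems 9 and 12). Compared with the graph results, the density assumptions, the regularity assumptions, and the logarithms are all absent.

2. **The statistical value of curvature.** On distributions with a bounded input density, the exact condition for EE is $n^{3/d}\lambda_n\to\infty$, while those for TV and LR do not change (Theorems 11 and 12). Thus the elastica acts as a third order penalty in every dimension, although its curvature term vanishes on all functions of one linear coordinate.

3. **A generalization bound for arbitrary centers.** Gaussian expansions with total variation $o(n^{1/d})$ cannot fit noise (Proposition 8). A Bernstein inequality at frequency $n^{1/d}$ is not available for this purpose, since collinear centers produce much faster oscillations (compare arXiv:2612.06542). We use translation invariance instead.

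Section 2 collects known tools, and Section 3 defines the estimators. Section 4 studies the RBF spaces. The main theorems are proved in Section 5, and Section 6 concludes. Three analytic arguments are given in the appendices.

## 2. Preliminaries

Throughout, $d\ge2$, $\Omega=(0,1)^d$, and $\Omega^+=[-1,2]^d$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $|E|$ for Lebesgue measure. The elastica weight $b>0$ and the RBF parameter $c>0$ are fixed. Constants $C$ depend only on $d,b,c$ unless otherwise indicated. "With high probability" means with probability tending to one.

### 2.1 Geometric Regularizers

Let $\mathbf N=\nabla u/|\nabla u|$ and $\kappa=\nabla\cdot\mathbf N$. All quantities derived from $\mathbf N$ are set to zero at critical points of $u$. The three penalties are
$$
S_{TV}(u)=\int_\Omega|\nabla u|,\qquad S_{LR}(u)=\int_\Omega|\nabla u|^2,\qquad S_{EE}(u)=\int_\Omega(1+b\kappa^2)|\nabla u|.
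$$
The last integrand can be unbounded near critical points. Nevertheless, Appendix A proves the following bound.

**Lemma 1 (Finite Elastica Energy)** *For $u\in C^3(\Omega^+)$,*
$$
S_{EE}(u)\le C\int_{\Omega^+}\big(|\nabla u|+|\nabla\Delta u|\big).
$$

### 2.2 Polynomials

Let $\Pi_k$ denote the real polynomials of total degree at most $k$, and let $[p]$ be the sum of the absolute values of the coefficients of $p$. Let $\mathcal T_m$ denote the real trigonometric polynomials with frequencies in $\pi\{-m,\dots,m\}^d$.

*Remez inequality* (Brudnyi and Ganzburg, 1973, combined with Markov's bound on coefficients). There is $A=A(d)$ such that, for $p\in\Pi_k$ and $E\subset\Omega$ of positive measure,
$$
[p]\le (A/|E|)^k\sup_E|p|. \tag{1}
$$

*Jackson inequalities.* For $h\in W^{1,1}(\Omega)$ and $m\ge1$, even reflection and convolution with a Jackson kernel give $t\in\mathcal T_m$ with
$$
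\|h-t\|_1\le C\|\nabla h\|_1/m. \tag{2}
$$
For $h\in C^r_c(\Omega)$ and $k\ge r$, there is $p\in\Pi_k$ (Bagby et al., 2002) with
$$
\|h-p\|_{C^j(\Omega^+)}\le C_r\,k^{j-r}\|h\|_{C^r},\qquad 0\le j\le r. \tag{3}
$$

*Logarithmic derivatives* (Macintyre and Fuchs, 1940; Borwein and Erdélyi, 1995, Section 5.6). A nonzero polynomial $q$ in one variable satisfies
$$
|\{t\in\mathbb R:|q'(t)/q(t)|>\tau\}|\le C\deg(q)/\tau. \tag{4}
$$

### 2.3 Covering Numbers and Random Samples

Let $\mathcal N(F,\|\cdot\|,\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $F$. In a Euclidean space with standard Gaussian vector $g$, *Sudakov's inequality* (Ledoux and Talagrand, 1991) states that
$$
\log\mathcal N(F,\|\cdot\|,\varepsilon)\le C\varepsilon^{-2}\Big(\mathbb E\sup_{v\in F}\langle g,v\rangle\Big)^2. \tag{5}
$$
The sets $\{p>0\}$, $p\in\Pi_k$, have VC dimension at most $D=\dim\Pi_k$. For $n\ge\max(D,32)$, the *$\varepsilon$-net theorem* (Blumer et al., 1989) says that $n$ independent samples meet every such set of probability at least $1/4$, except with probability at most
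$$
2(2en/D)^D\,2^{-n/8}. \tag{6}
$$

## 3. The Learning Framework

We first define the estimators, and then explain why their hypothesis space must be restricted.

### 3.1 Problem Setup

Let $P$ be a Borel probability measure on $\Omega\times[-1,1]$, with input marginal $P_X$ and regression function $f_P(x)=\mathbb E[y\mid x]$. Let $T=\{(x_i,y_i)\}_{i=1}^n$ be an independent sample. Define
$$
R_P(u)=\mathbb E(u(x)-y)^2,\qquad R_T(u)=\frac1n\sum_{i=1}^n(u(x_i)-y_i)^2,
$$
$$
V_T=\operatorname{span}\{e^{-c|x-x_i|^2/2}:1\le i\le n\}.
$$
For $S\in\{S_{TV},S_{LR},S_{EE}\}$ and a positive sequence $\lambda_n\to0$, the estimator is any measurable choice of
$$
u_n\in\operatorname*{arg\,min}_{u\in V_T}\ \big\{R_T(u)+\lambda_nS(u)\big\}. \tag{7}
$$
This is the regularized empirical risk of Lin et al. (2015, Definition 6), minimized over their RBF space. We write $\bar u=\max(-1,\min(1,u))$, and note that $R_T(\bar u)\le R_T(u)$.

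**Definition 2** *The estimator is **consistent** for $P$ if*
$$
R_P(\bar u_n)-R_P(f_P)=\|\bar u_n-f_P\|_{L^2(P_X)}^2\to0
$$
*in probability. It is **universally consistent** if this holds for every $P$.*

For labels $\pm1$, the excess misclassification risk of $\operatorname{sign}u_n$ is at most $\|\bar u_n-f_P\|_{L^2(P_X)}$. Hence consistency implies Bayes consistency of the classifier.

### 3.2 The Unrestricted Models

A smooth radial bump of unit height and radius $r$ has energy $O(r^{d-1})$ for TV, $O(r^{d-2})$ for LR, and $O(r^{d-3})$ for EE. Place such a bump, multiplied by $y_i$, at each of $n$ distinct inputs, and let $r\to0$. For $d\ge4$, all three objectives tend to zero, whatever the value of $\lambda_n$, while the functions tend to zero almost everywhere. So any consistency theorem for (7) must use the structure of $V_T$.

## 4. Spaces of Radial Basis Functions

Put $G(x)=e^{-c|x|^2/2}$. Then
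$$
V_T=G\cdot E_T,\qquad E_T=\operatorname{span}\{e^{c\,x\cdot x_i}\}.
$$
We call a finite-dimensional space of real analytic functions on $\mathbb R^d$ **invariant** if it is closed under translations. The spaces $E_T$, $\Pi_k$, $\mathcal T_m$, and their sums are invariant.

### 4.1 Arbitrary Centers

Let $\omega(x)=\prod_j\min(x^{(j)},1-x^{(j)})$ and $\|v\|_\omega=\|v\omega\|_2$. The first lemma adapts the translation argument used in one variable by Borwein and Erdélyi (2006). See Erdélyi et al. (2020) for applications of such bounds to kernel approximation.

**Lemma 3 (Volume of a Spike)** *Let $W$ be invariant of dimension $D$. For $v\in W$ and $x\in\Omega$,*
$$
v(x)^2\omega(x)^3\le 8^dD\|v\|_\omega^2,\qquad |v(x)|\,\omega(x)^{3/2}\le8^dD\|v\|_1 .
$$

**Proof** Let $Q$ be a box with sides $\frac12\min(x^{(j)},1-x^{(j)})$, so that $|Q|=2^{-d}\omega(x)$. The sum of the squares of an $L^2(Q)$-orthonormal basis of $W$ has integral $D$ over $Q$. It is therefore at most $D/|Q|$ at some $z\in Q$. Cauchy–Schwarz at $z$, applied to $v(\cdot+x-z)\in W$, gives
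$$
v(x)^2\le\frac D{|Q|}\int_{Q+x-z}v^2 .
$$
The box $Q+x-z$ lies in $\Omega$, and $\omega\ge2^{-d}\omega(x)$ on it. This proves the first inequality. For $M=\sup_\Omega|v|\omega^{3/2}$, it yields $M^2\le8^dDM\|v\|_1$, which is the second. ■

The next proof uses the covering method developed for subspaces of $L^p$ by Bourgain et al. (1989) and Schechtman and Zvavitch (2001). Lemma 3 takes the place of their change of density, and allows the measure $\mu$ to be singular.

**Lemma 4 (Covering)** *Let $W$ be invariant of dimension $D$. Let $\mu$ be any measure of mass at most one on a compact set $\Gamma\subset\Omega$. Then*
$$
\log\mathcal N\big(\{v\in W:\|v\|_1\le\delta\},L^2(\mu),\varepsilon\big)\le C_\Gamma D(\delta/\varepsilon)^{2/3}.
$$

**Proof** By scaling, take $\delta=1$, and call the set $F$. Let $e_1,\dots,e_D$ be orthonormal for $\|\cdot\|_\omega$, and let $g=\sum\gamma_je_j$ with independent standard Gaussian coefficients. Lemma 3 gives $\omega^3\sum e_j^2\le CD$. Hence $\mathbb E\|g\omega^{3/2}\|_4\le C\sqrt D$. Hölder's inequality gives
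$$
|\langle g,v\rangle_\omega|\le\|g\omega^{3/2}\|_4\,\|v\|_1^{1/2}\,\|v\|_\omega^{1/2}.
$$
By (5), the set $F_t=\{v\in W:\|v\|_1\le2,\ \|v\|_\omega\le4t\}$ satisfies $\log\mathcal N(F_t,\|\cdot\|_\omega,t)\le CD/t$.

The part of $F$ in a ball of radius $2t$ lies in a translate of $F_t$. Passing from radius $2t$ to radius $t$ therefore adds at most $CD/t$ to the logarithm of the covering number of $F$. Since $F$ is bounded, summing over $t,2t,4t,\dots$ gives
$$
\log\mathcal N(F,\|\cdot\|_\omega,t)\le CD/t.
$$
The image in $L^2(\mu)$ of a $\|\cdot\|_\omega$-ball of radius $t$ has Gaussian width at most $t(\int\sum e_j^2\,d\mu)^{1/2}\le C_\Gamma t\sqrt D$. A second use of (5) gives
$$
\log\mathcal N(F,L^2(\mu),\varepsilon)\le CD/t+C_\Gamma Dt^2/\varepsilon^2.
$$
Choose $t=\varepsilon^{2/3}$. ■

### 4.2 Centers with a Bounded Density

Gaussian spaces are known to approach polynomial spaces as the bandwidth tends to infinity (Schaback, 2005). For random centers, a similar comparison holds at fixed bandwidth.

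**Lemma 5 (Comparison with Polynomials)** *There are $\varepsilon_0=\varepsilon_0(d)>0$ and integers $K=K(n,d)\asymp n^{1/d}$ with the following property. If $P_X$ has a bounded density and $\beta>0$, then with high probability:*

1. *For $k=\lfloor\varepsilon_0n^{1/d}\rfloor$ and every $p\in\Pi_k$, some $u\in V_T$ satisfies $\|u-Gp\|_{C^3(\Omega^+)}\le n^{-1}\sup_\Omega|p|$.*
2. *Every $u\in V_T$ with $|\{x\in\Omega:|u(x)|\le n^3\}|\ge\beta$ is within $1/n$ of $G\Pi_K$ in $C^3(\Omega^+)$.*

**Proof** Let the density be at most $\rho$. In this proof $C$ may depend on $\rho$ and $\beta$. For $f=\sum w_ie^{c\,x\cdot x_i}$, let $f_m$ be its Taylor polynomial of degree $m\ge1$ at zero. For $p\in\Pi_k$ and any polynomial $q$, direct estimates give
$$
\|f-f_m\|_{C^3(\Omega^+)}\le\frac{C^m}{m!}\sum|w_i|,\qquad |p(\partial/c)q(0)|\le C^kk!\,[p][q]. \tag{8}
$$

A. Let $q\in\Pi_{2k}$ be nonzero, and put $\tau=(2A\rho)^{-2k}[q]$. By (1), $P_X(|q|\le\tau)\le1/2$. So one of $\{q>\tau\}$ and $\{-q>\tau\}$ has probability at least $1/4$. If $\varepsilon_0$ is small in terms of $d$, then (6) shows that, with high probability,
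$$
[q]\le C^k\max_i|q(x_i)|\quad\text{for all }q\in\Pi_{2k}.
$$
By Hahn–Banach and (8), there are weights such that
$$
\sum w_iq(x_i)=p(\partial/c)q(0)\ \text{ for all }q\in\Pi_{2k},\qquad \sum|w_i|\le C^kk!\,[p].
$$
The choice $q(z)=\sum_{j\le2k}(c\,x\cdot z)^j/j!$ shows that $f_{2k}=p$. By (8) and (1), the error of $u=Gf$ is at most $C^k\frac{k!}{(2k)!}\sup_\Omega|p|$. This proves the first assertion.

B. Now put $k=\lceil(d!\,n)^{1/d}\rceil$ and $K=6dk$. Since $\dim\Pi_k\ge n$, there is $p_i\in\Pi_k$ with $[p_i]=1$ that vanishes at all $x_j$ with $j\ne i$. Choose it measurably from those points, so that it is independent of $x_i$. By (1),
$$
\Pr\big(|p_i(x_i)|\le n^{-4k}\big)\le A\rho n^{-4}.
$$
With high probability none of these $n$ events occurs. Since $w_ip_i(x_i)=p_i(\partial/c)f_K(0)$, the estimates (8) then give, for every $f\in E_T$ and large $n$,
$$
\|f-f_K\|_{C^3(\Omega^+)}\le C^kn^{4k+1}\frac{k!}{K!}[f_K]\le n^{-k}[f_K].
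$$
Here we used $K!/k!\ge k^{(6d-1)k}\ge n^{11k/2}$. If $u=Gf$ satisfies the hypothesis, (1) gives $[f_K]\le C^k(n^3+n^{-k}[f_K])$. Thus $[f_K]\le2C^kn^3$ for large $n$, and the second assertion follows. ■

We also need to know that, near most points, a polynomial of degree $K$ grows by a bounded factor over distances of order $1/K$. Estimates of this kind are familiar from Donnelly and Fefferman (1988). Appendix B proves the following version.

**Lemma 6 (Local Growth)** *For $L\ge1$ and $\eta>0$ there is $M\ge1$ such that, for every $K\ge1$ and $v\in G\Pi_K$,*
$$
\sup_{z\in\mathbb C^d,\ |z|\le L}|v(x+z/K)|\le M|v(x)|
$$
*for all $x\in\Omega$ outside a set of measure at most $\eta$.*

## 5. Theoretical Properties

We begin with elementary bounds on the estimator. We then prove universal consistency, improve the condition for EE, and show that the conditions are necessary.

### 5.1 Existence and A Priori Bounds

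**Proposition 7 (Existence and Approximation)** *The minimum in (7) is attained, and $S(u_n)\le1/\lambda_n$. Moreover, for every $P$:*

1. *For each $\varepsilon>0$, with high probability $R_T(\bar u_n)\le R_P(f_P)+\varepsilon$.*
2. *There is a cube $\Gamma\subset\Omega$ such that, with high probability, $\|\nabla u_n\|_1\le n^{3/2}$ implies $\sup_\Gamma|u_n|\le n^3$ and $|\int_\Omega u_n|\le n^3$.*

**Proof** Each penalty is lower semicontinuous on $V_T$ by Fatou's lemma. It is coercive, since $V_T$ contains no nonzero constant and $\|\nabla u\|_1$ is therefore a norm on it. So a minimizer exists. Comparison with $u=0$ gives $R_T(u_n)+\lambda_nS(u_n)\le1$.

A. Gaussians centered in the support of $P_X$ have dense span in $L^2(P_X)$. Indeed, if $g$ is orthogonal to all of them, then
$$
\iint G(x-z)g(x)g(z)\,dP_X(x)\,dP_X(z)=0.
$$
The Fourier transform of $G$ is positive, so that of the measure $gP_X$ vanishes, and $g=0$.

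Choose a finite combination $u^*$ of these Gaussians with $R_P(u^*)<R_P(f_P)+\varepsilon$. Move each center to the nearest sample point. The resulting functions lie in $V_T$, are bounded in $C^3$, and almost surely converge uniformly to $u^*$. Their penalties are bounded, by Lemma 1 in the case of EE. Their objectives therefore tend to $R_P(u^*)$, which proves the first assertion.

B. Choose a closed cube $\Gamma\subset\Omega$ with $P_X(\Gamma)>0$. With high probability it contains a sample point, where $|u_n|\le1+\sqrt n$. The function $\partial_ju_n/G$ belongs to the invariant space $E_T+x^{(j)}E_T$, of dimension at most $2n$. Lemma 3 gives $|\nabla u_n|\le C_\Gamma n^{5/2}$ on $\Gamma$, and hence $|u_n|\le C_\Gamma n^{5/2}$ there. Poincaré's inequality gives a bound of the same order for $\int_\Omega u_n$. ■

### 5.2 Universal Consistency

The hypothesis space depends on the sample. As is usual for such classes (Cannon et al., 2002), we enlarge it using a second sample before symmetrizing.

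**Proposition 8 (Concentration)** *For $1\le B\le n^{1/d}$, let*
$$
\mathcal H_T=\Big\{u\in V_T:\ \|\nabla u\|_1\le B,\ \Big|\int_\Omega u\Big|\le n^3\Big\}.
$$
*For every $P$ and every compact $\Gamma\subset\Omega$,*
$$
\mathbb E\sup_{u\in\mathcal H_T}|R_T(\bar u)-R_P(\bar u)|\le C_\Gamma\big(Bn^{-1/d}\big)^{1/4}+8P_X(\Omega\setminus\Gamma).
$$

**Proof** Put $\beta=Bn^{-1/d}$. Let $Z$ be any list of $2n$ centers in $\Omega$, and define $E_Z$ and $\mathcal H_Z$ using these centers and the same bounds. There are three steps.

A. *Decomposition.* Choose $J$ with $n^{1/d}\le2^J<2n^{1/d}$, and let $q$ be the Taylor polynomial of $1/G$ of degree $2^J$. Since $1/G$ is entire, $n^3\|q-1/G\|_{C^1(\Omega)}\le C$. For $u\in\mathcal H_Z$ with mean $m$, set
$$
h=u/G-mq=(u-m)/G+m(1/G-q).
$$
Then $h\in E_Z+\Pi_{2^J}$, and $\|h\|_{W^{1,1}}\le CB$ by Poincaré's inequality. Let $t_j\in\mathcal T_{2^j}$ approximate $h$ as in (2), and write
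$$
h=t_0+\sum_{j=1}^J(t_j-t_{j-1})+(h-t_J)=\sum_{j=0}^{J+1}h_j .
$$
Each $h_j$ satisfies $\|h_j\|_1\le C2^{-j}B$. It lies in an invariant space of dimension at most $C2^{jd}$ that does not depend on $u$. For the last term, this space is $E_Z+\Pi_{2^J}+\mathcal T_{2^J}$.

B. *Covering.* Let $\mu$ be a measure of mass at most one on $\Gamma$, and put $\varepsilon=\beta^{1/4}$. Cover the possible $h_j$ at radius $\varepsilon2^{(j-J)/4}$ by Lemma 4, and the possible $m$ at radius $\varepsilon$. Since $u=Gh+mGq$, we obtain
$$
\log\mathcal N(\mathcal H_Z,L^2(\mu),C\varepsilon)
\le \log\frac{Cn^3}{\varepsilon}+C_\Gamma n\Big(\frac\beta\varepsilon\Big)^{2/3}\sum_{j=0}^{J+1}2^{-(J-j)(d-5/6)}
\le C_\Gamma n\beta^{1/2}. \tag{9}
$$

C. *Symmetrization.* Let $T'$ be an independent copy of $T$, and let $Z$ list the inputs of both samples. The class $\mathcal H_Z$ contains $\mathcal H_T$ and is unchanged when examples are exchanged between $T$ and $T'$. Thus the expectation in the statement is at most
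$$
\mathbb E\sup_{u\in\mathcal H_Z}\Big|\frac1n\sum_i\sigma_i\big[(\bar u(x_i)-y_i)^2-(\bar u(x_i')-y_i')^2\big]\Big|,
$$
where the $\sigma_i$ are independent random signs. Inputs outside $\Gamma$ contribute at most $8P_X(\Omega\setminus\Gamma)$.

For the other inputs, condition on $T,T'$ and let $\mu$ be the empirical measure of $Z$ restricted to $\Gamma$. The clipped loss is bounded by $4$ and is $4$-Lipschitz. Replacing $u$ by a center of the cover (9) costs at most $C\varepsilon$. By Hoeffding's maximal inequality, the expected maximum over the centers is at most $C_\Gamma\beta^{1/4}$. ■

**Theorem 9 (Universal Consistency)** *Let $\lambda_n\to0$. The TV and EE estimators are universally consistent if $n^{1/d}\lambda_n\to\infty$. The LR estimator is universally consistent if $n^{2/d}\lambda_n\to\infty$.*

**Proof** We have $\|\nabla u_n\|_1\le B$, where $B=\lambda_n^{-1}$ for TV and EE, and $B=\lambda_n^{-1/2}$ for LR. In each case $B=o(n^{1/d})$. By Proposition 7, $u_n\in\mathcal H_T$ with high probability. Apply Proposition 8, let $n\to\infty$, and then let $\Gamma$ exhaust $\Omega$. This gives $R_P(\bar u_n)-R_T(\bar u_n)\to0$ in probability. The first assertion of Proposition 7 completes the proof. ■

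### 5.3 Consistency of EE with Bounded Densities

Theorem 9 makes no use of the curvature term. That term has the following effect. A function in $G\Pi_K$ with curvature energy $o(K^3)$ depends, on most windows of size comparable to $1/K$, on essentially one linear coordinate. Appendix C proves this and deduces the next bound.

**Proposition 10 (Bracketing)** *Let $K=K_n\to\infty$ and $\varepsilon_n\to0$. Let $\mathcal F_n$ consist of the functions $u\in C^2(\overline\Omega)$ that are within $1/n$ of $G\Pi_K$ in $C^2(\overline\Omega)$ and satisfy*
$$
\int_\Omega\kappa^2|\nabla u|\le\varepsilon_nK^3 .
$$
*For each $\eta>0$, there is a family of $e^{o(K^d)}$ pairs $l,r:\Omega\to[-1,1]$ with $\|r-l\|_1\le\eta$ such that every $u\in\mathcal F_n$ satisfies $l\le\bar u\le r$ for some pair.*

**Theorem 11 (Consistency of EE)** *If $\lambda_n\to0$ and $n^{3/d}\lambda_n\to\infty$, then the EE estimator is consistent for every $P$ whose input marginal has a bounded density.*

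**Proof** Take $K$ from Lemma 5, and put $\varepsilon_n=(b\lambda_nK^3)^{-1}\to0$. For large $n$, we have $\|\nabla u_n\|_1\le1/\lambda_n\le n^{3/2}$. Proposition 7 and Lemma 5 then place $u_n$ in the deterministic class $\mathcal F_n$ with high probability.

If $l\le\bar u\le r$, then
$$
|R_T(\bar u)-R_P(\bar u)|\le|R_T(l)-R_P(l)|+\frac4n\sum_i(r-l)(x_i)+4\int(r-l)\,dP_X .
$$
Proposition 10 supplies $e^{o(n)}$ pairs. By Hoeffding's inequality and a union bound, with high probability the right side is at most $(8\rho+1)\eta$ for all pairs, where $\rho$ bounds the density. Since $\eta$ is arbitrary, Proposition 7 gives consistency. ■

### 5.4 Necessity of the Conditions

Set $s=1$ for TV, $s=2$ for LR, and $s=3$ for EE.

**Theorem 12 (Necessity)** *If $\liminf n^{s/d}\lambda_n<\infty$, then the corresponding estimator is inconsistent for some $P$. One can take $x$ uniform on a cube and $y$ an independent fair sign.*

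**Proof** Work along a subsequence on which $n^{s/d}\lambda_n\le\Lambda$. Let $\alpha\in(0,1/2)$ be chosen below, and let $P_X$ be uniform on a cube $\Gamma\subset\Omega$ of volume $\beta=\alpha^{d+1}$. Then $f_P=0$ and $R_P(f_P)=1$. The constants in this proof do not depend on $\alpha$.

A. *A function correlated with the noise.* Put $m=\lceil\alpha n^{1/d}\rceil$. Fix a nonzero $\psi_0\in C_c^\infty(\Omega)$ with values in $[0,1]$. For each cube $Q\subset\Gamma$ of the grid of side $1/m$, let $\psi_Q$ be the copy of $\psi_0$ rescaled to $Q$. Define
$$
Z_Q=\sum_iy_i\psi_Q(x_i),\qquad \psi=\sum_Q\operatorname{sign}(Z_Q)\psi_Q .
$$
The expected number of samples per cube is $\nu=n/(\beta m^d)\to\alpha^{-2d-1}$, and there are $(1+o(1))n/\nu$ cubes. We have $\mathbb EZ_Q^2=\nu\|\psi_0\|_2^2$ and $\mathbb EZ_Q^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|Z_Q|\ge\sqrt\nu/C$. Changing one example changes $n^{-1}\sum_Q|Z_Q|$ by at most $2/n$. By the bounded differences inequality, with high probability
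$$
\frac1n\sum_iy_i\psi(x_i)=\frac1n\sum_Q|Z_Q|\ge c_0\,\alpha^{d+1/2} \tag{10}
$$
for a constant $c_0>0$.

B. *The training risk stays below one.* Apply (3) to $\psi/G$ with $r=d+4$ and $k=\lfloor\varepsilon_0n^{1/d}\rfloor$, and then apply the first part of Lemma 5. With high probability we obtain $v\in V_T$ such that
$$
\|v-\psi\|_{C^j(\Omega^+)}\le Cm^j(m/k)^{d+4-j}+C/n\le C\beta m^j,\qquad 0\le j\le3 .
$$
Thus $|D^jv|\le Cm^j(\mathbf 1_\Gamma+\beta)$ on $\Omega^+$. For $0<t\le1$, it follows that $S(tv)\le Ct\beta m^s$, where Lemma 1 is used for EE. Also $\lambda_nm^s\le\Lambda$ for large $n$. By (10),
$$
R_T(tv)+\lambda_nS(tv)\le1-2t\big(c_0\alpha^{d+1/2}-C(1+\Lambda)\alpha^{d+1}\big)+Ct^2 .
$$
Fix $\alpha$ so that the bracket is positive, and then fix $t$ small. For some $\gamma>0$, we get with high probability
$$
R_T(\bar u_n)\le1-\gamma. \tag{11}
$$

C. *Consistency would contradict (11).* Suppose that $\bar u_n\to0$ in $L^2(\Gamma)$ in probability. Fix $0<\eta<\beta/2$, and take $M$ from Lemma 6 with $L=\sqrt d$. With high probability, $|u_n|\le\eta/(2M)$ on $\Gamma$ outside a set of measure $\eta$. Lemma 5 then gives $v_n\in G\Pi_K$ within $1/n$ of $u_n$.

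Partition $\Omega$ into cubes of side $1/K$. Call a cube exceptional if it meets $\Gamma$ and $|u_n|>2\eta$ somewhere on it. For large $n$, an exceptional cube contains no point at which both $|v_n|\le\eta/M$ and the bound of Lemma 6 hold. The exceptional cubes therefore have total volume at most $2\eta+o(1)\le3\eta$.

Let $n_Q$ count the samples in $Q$. By Cauchy–Schwarz, the exceptional cubes contain at most $(3\eta K^d)^{1/2}(\sum_Qn_Q^2)^{1/2}$ samples, where the sum is over all cubes. Moreover,
$$
\mathbb E\sum_Qn_Q^2\le n+\frac{n^2}{\beta K^d}\le\frac{Cn}\beta .
$$
Consequently,
$$
\limsup_n\ \mathbb E\,\frac1n\sum_i|\bar u_n(x_i)|\le2\eta+C\sqrt{\eta/\beta}.
$$
Letting $\eta\to0$ shows that $R_T(\bar u_n)\to1$ in probability, contrary to (11). ■

## 6. Conclusion

The Gaussian expansion turns three degenerate variational problems into universally consistent learning methods. It gives every spike a volume of order at least $1/n$, wherever the centers lie. On distributions with a bounded input density, the TV, LR, and EE penalties have the exact thresholds $n^{-1/d}$, $n^{-2/d}$, and $n^{-3/d}$. For TV and LR, the same thresholds hold over all distributions.

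Two questions remain open. Over all distributions, we locate the EE threshold only between $n^{-3/d}$ and $n^{-1/d}$. Our necessity theorem concerns the squared loss, and does not settle necessity for the misclassification risk. We also note that the results concern global minimizers at a fixed bandwidth. They make no claim about convergence of the PDE iterations of Lin et al.

## Appendix A: Elastica Energy of a Smooth Function

**Proof of Lemma 1.** We combine Bochner's formula with the decomposition of the Hessian along level sets used by Sternberg and Zumbrun (1998). Let $\mathbf H=D^2u$, $\mathbf P=\mathbf I-\mathbf N\mathbf N^T$, and $g=(|\nabla u|^2+\varepsilon)^{1/2}$. Then
$$
\Delta g=\frac{\nabla u\cdot\nabla\Delta u}{g}+\frac1g\Big(|\mathbf H|^2-\frac{|\mathbf H\nabla u|^2}{g^2}\Big).
$$
The bracket is nonnegative. At regular points it is at least
$$
|\mathbf H\mathbf P|^2\ge\frac{(\operatorname{tr}\mathbf H\mathbf P)^2}{d-1}=\frac{\kappa^2|\nabla u|^2}{d-1}.
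$$
Take a smooth $\zeta\ge0$ supported in the interior of $\Omega^+$, with $\zeta=1$ on $\Omega$. Integration by parts gives
$$
\frac1{d-1}\int\zeta\,\frac{\kappa^2|\nabla u|^2}g\le\int g|\Delta\zeta|+\int\zeta|\nabla\Delta u|.
$$
Let $\varepsilon\downarrow0$ and use monotone convergence. ■

## Appendix B: Local Growth of Polynomials

**Proof of Lemma 6.** The ratio $|G(x+z/K)|/G(x)$ is bounded for $x\in\Omega$ and $|z|\le L$. So it suffices to treat a nonzero $p\in\Pi_K$.

First let $q\ne0$ be a polynomial in one variable, with at most $K$ zeros $z_j$. The inequality $\log|1+w|\le\operatorname{Re}w+|w|^2/2$ gives, for real $t$ and complex $\zeta$,
$$
\log\Big|\frac{q(t+\zeta/K)}{q(t)}\Big|\le\frac{|\zeta|}K\Big|\frac{q'(t)}{q(t)}\Big|+\frac{|\zeta|^2}{2K^2}\sum_j|t-z_j|^{-2}.
$$
Remove the intervals of radius $\tau/K$ around the points $\operatorname{Re}z_j$. On the rest of $\mathbb R$, the last sum has integral at most $2K^2/\tau$. By Markov's inequality and (4), the right side is at most $|\zeta|/\tau+|\zeta|^2/\tau^2$ outside a set of $t$ of measure $C\tau$.

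Put $r=4AL$. For each vector $\theta\in\Omega$, apply this estimate on the lines parallel to $\theta$, with $\tau$ small. We obtain $M_0$, independent of $p,K,\theta$, such that
$$
\sup_{|\zeta|\le r}|p(x+\zeta\theta/K)|\le M_0|p(x)| \tag{12}
$$
outside a set of $x\in\Omega$ of measure $\eta/2$. By Fubini's theorem, for $x$ outside a set of measure $\eta$, inequality (12) holds on a set of $\theta$ of measure at least $1/2$.

For such an $x$, expand $p(x+z/K)=\sum_jH_j(z)$ in homogeneous polynomials. Cauchy's estimate gives $|H_j(\theta)|\le M_0|p(x)|r^{-j}$ on that set of $\theta$. By (1), $[H_j]\le(2L)^{-j}M_0|p(x)|$. Summing over $j$ gives the bound $2M_0|p(x)|$ for $|z|\le L$. ■

## Appendix C: Functions with Small Curvature Energy

**Proof of Proposition 10.** Take any sequence $u_n\in\mathcal F_n$, with approximants $v_n\in G\Pi_K$. We may assume $v_n\ne0$, since the estimate (14) that we need is trivial for the zero function. The proof has five steps.

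A. *A stationary limit.* Let $\xi_n$ be uniform on $\Omega$, and set
$$
a_n=v_n(\xi_n),\qquad U_n(z)=v_n(\xi_n+z/K)/a_n .
$$
By Lemma 6 and Montel's theorem, the laws of $U_n$ are tight in the space of entire functions. Pass to a subsequence and use Skorokhod's representation theorem. We may then assume that, almost surely, $\xi_n\to\xi\in\Omega$, $a_n\to a\in[-\infty,\infty]$, and $U_n\to U$ locally uniformly on $\mathbb C^d$. In particular $U(0)=1$.

For $h\in\mathbb R^d$, the map
$$
\tau_h(a,U)=\big(aU(h),\ U(\cdot+h)/U(h)\big)
$$
is continuous where $U(h)\ne0$. By Fubini's theorem, for almost every $h$ this condition holds almost surely. Applying $\tau_h$ to $(a_n,U_n)$ replaces $\xi_n$ by $\xi_n+h/K$, which changes its law by $o(1)$ in total variation. Hence the law of $(a,U)$ is invariant under $\tau_h$ for almost every $h$. The event $\{a\ne0\}$ is preserved by these maps.

B. *The level sets are minimal.* Put $\widetilde U_n(z)=u_n(\xi_n+z/K)/a_n$. For a fixed ball $Q$, scaling gives
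$$
\mathbb E\Big[|a_n|\int_Q\kappa_{\widetilde U_n}^2|\nabla\widetilde U_n|\ ;\ \xi_n+Q/K\subset\Omega\Big]\le|Q|\,\varepsilon_n .
$$
On $\{a\ne0\}$, we have $\widetilde U_n\to U$ in $C^2(Q)$. Fatou's lemma shows that, almost surely on this event, $\kappa_U=0$ at every regular point of $U$.

C. *The level sets are flat.* Let $\mathbf N$ be the normal field of $U$, let $\mathbf A$ be the second fundamental form of its level sets, and put $\mathbf X=(\mathbf N\cdot\nabla)\mathbf N$. On $\{a\ne0\}$, at regular points,
$$
\nabla\cdot\mathbf X=\operatorname{tr}\big((D\mathbf N)^2\big)+\mathbf N\cdot\nabla\kappa=|\mathbf A|^2 .
$$
The vector $\mathbf X$ is the tangential part of $\nabla\log|\nabla U|$, so $\mathbf X\cdot\nabla|\nabla U|\ge0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, nondecreasing, and zero near zero. Then
$$
\nabla\cdot\big(\chi(|\nabla U|)\mathbf X\big)\ge\chi(|\nabla U|)|\mathbf A|^2
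$$
on all of $\mathbb R^d$. Integrate against a nonnegative $\zeta\in C_c^\infty$, and let $\chi$ increase to one on $(0,\infty)$. We obtain
$$
\int\zeta|\mathbf A|^2\le\int|\nabla\zeta|\,|D\mathbf N|. \tag{13}
$$

For $v_n$, the entries of $\mathbf N\mathbf N^T$ are rational functions of degree at most $2K+2$, bounded by one. Each therefore has variation at most $4K+4$ on any line. Since $|D(\mathbf N\mathbf N^T)|=\sqrt2\,|D\mathbf N|$, this gives $\int_\Omega|D\mathbf N_{v_n}|\le CK$. Scaling and Fatou's lemma yield $\mathbb E|D\mathbf N_U(0)|\le C$.

Take expectations in (13) on $\{a\ne0\}$ and use the invariance from step A:
$$
\mathbb E\big[|\mathbf A(0)|^2;\,a\ne0\big]\int\zeta\le C\int|\nabla\zeta| .
$$
Dilating $\zeta$ shows that the expectation is zero. By invariance and continuity, almost surely on $\{a\ne0\}$, the form $\mathbf A$ vanishes at every regular point.

The level set through a regular point is thus locally a hyperplane. By analyticity, $U$ is constant on that whole hyperplane. Hyperplanes carrying different values are disjoint, and hence parallel. If $U$ is not constant, it takes more than one value at regular points, so all these hyperplanes are parallel. In either case, $U(z)$ depends only on $z\cdot\theta_0$ for some unit vector $\theta_0$.

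D. *Small oscillation on slabs.* Fix $0<\eta<1/4$. Lemma 6 with $L=1$ and Cauchy's estimate give $\delta=\delta(\eta)>0$, independent of the sequence, such that
$$
\Pr\Big(\sup_{|z|\le2\delta}|U(z)-1|\le\eta\Big)\ge1-\eta .
$$
Now fix any $L\ge1$. Let $I=[-L,L]^d$, and let $\Theta$ be a $\delta/(2L\sqrt d)$-net of the unit sphere with at most $(CL/\delta)^d$ elements. For $w:I\to[-1,1]$, define
$$
\Phi(w)=\min_{\theta\in\Theta}\frac1{|I|}\int_I\ \sup_{h'\in I,\ |(h'-h)\cdot\theta|\le\delta}|w(h')-w(h)|\,dh .
$$
Let $w_n=\overline{a_nU_n}$. If $a=0$, then $\Phi(w_n)\to0$.

If $a\ne0$, choose $\theta\in\Theta$ nearest to $\theta_0$. Call $h$ good if $U(h)\ne0$ and $|U(h+z)/U(h)-1|\le\eta$ for $|z|\le2\delta$. By invariance, the expected fraction of $I$ that is not good is at most $\eta$. Every $h'$ in the supremum satisfies $|(h'-h)\cdot\theta_0|\le2\delta$. So for good $h$ and large $n$, we have $|U_n(h')/U_n(h)-1|\le2\eta$ for all these $h'$.

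Clipping satisfies $|\overline{t(1+e)}-\bar t|\le|e|$ for real $t$ and $|e|\le1$. Hence the integrand is eventually at most $2\eta$ at good points, and it is always at most $2$. The reverse Fatou lemma gives $\limsup\mathbb E\Phi(w_n)\le4\eta$.

The argument applies to every subsequence of every sequence in $\mathcal F_n$. Therefore, for large $n$, the approximant $v$ of every $u\in\mathcal F_n$ satisfies
$$
\int_\Omega\Phi\big(\bar v(x+\cdot/K)\big)\,dx\le5\eta . \tag{14}
$$

E. *Counting.* Consider the cubes $Q\subset\Omega$ of the grid of side $L/K$. They cover $\Omega$ up to volume $o(1)$, and on the remainder we take $l=-1$ and $r=1$.

In each $Q$, choose a point $x$ where the integrand of (14) is at most its average over $Q$, together with a minimizing direction $\theta$. Note that $Q\subset x+I/K$. Cut $Q$ into slabs by the hyperplanes $\{x':Kx'\cdot\theta\in\delta\mathbb Z\}$. By (14),
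$$
\sum_{\text{slabs }\Sigma}|\Sigma|\ \operatorname{osc}_\Sigma\bar v\le 5\cdot2^{d+1}\eta .
$$
On each slab, round the infimum and supremum of $\bar v$ outward to multiples of $\eta$, widen by a further $\eta$, and clip. For $n\ge1/\eta$, this gives $l\le\bar u\le r$ with $\|r-l\|_1\le C\eta$.

Each cube requires a direction and two rounded values on each of at most $\sqrt dL/\delta+2$ slabs. The logarithm of the number of pairs is therefore at most
$$
(K/L)^d\,C_\eta L=C_\eta K^dL^{1-d}.
$$
Since $d\ge2$ and $L$ is arbitrary, the least number of pairs needed is $e^{o(K^d)}$. Replacing $\eta$ by $\eta/C$ finishes the proof. ■
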